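# Return-Based Scaling Without Replay Buffers: Nearly Tight Memory Bounds for Moments and Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep reinforcement learning methods often rescale their updates by a statistic of the discounted returns seen in training. Vasan et al. (2024) regard this as infeasible without stored experience, and their incremental Action Value Gradient (AVG) method uses a substitute. We determine, up to polylogarithmic factors, the memory that moments and quantiles of returns require on worst-case streams of $n$ bounded rewards with horizon $H=1/(1-\gamma)\le n$. The mean square that AVG needs can be computed exactly with three scalars, and every even moment is cheap. For every other $p>0$, the central absolute $p$-th moment takes $\min\{n,\varepsilon^{-1/(p+1)}\}+\min\{H,\varepsilon^{-4/(2p+3)}\}$ bits at relative error $\varepsilon$. A quantile with rank error $\varepsilon\ge1/n$ takes $\varepsilon^{-1}+\min\{H,\varepsilon^{-4/3}\}$ bits deterministically, and $\varepsilon^{-1}+\min\{H,(H/n)^{2/3}\varepsilon^{-4/3}\}$ bits with randomization. All guarantees allow an additive tolerance $\varepsilon/n$. Discounting thus creates a polynomial memory cost, and a polynomial advantage for randomization, that ordinary streaming quantiles do not have.

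## 1 Introduction

An agent that learns on a small onboard computer may be unable to store its past. Vasan et al. (2024) show that a deep policy gradient method, AVG, can still learn in this setting if its signals are normalized. One component of AVG is the temporal difference (TD) error scale of Schaul et al. (2021),
$$\sigma_\delta^2=\mathbb V[R]+\mathbb V[\gamma]\,\mathbb E[G^2],$$
where $\mathbb E[G^2]$ averages the squared discounted return over visited states. Batch methods also use more robust statistics, such as percentiles of returns (Hafner et al., 2023).

These statistics pose a special difficulty for incremental learning. An observation can be added to a running average on arrival, but about $H$ returns are unfinished at any moment. AVG therefore uses only the undiscounted return from the first state of each episode. Elsayed et al. (2024, App. D) use a backward-looking reward trace, and show that it has the right variance under second-order stationarity. Neither substitute equals the batch statistic in general.

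We ask how far this component of AVG can be improved: which return statistics can be recovered incrementally, and with how much memory? In Sec. 3, we remove AVG's approximation at the cost of three scalars, and give a sketch for absolute moments and quantiles. In Sec. 4, we show that no algorithm improves on this sketch by more than polylogarithmic factors on worst-case bounded rewards. The lower bounds allow arbitrary memory contents, so they cover eligibility traces and compressed buffers. For example, a deterministic median with rank error $H^{-3/4}$ already takes about as much memory as a buffer of $H$ rewards.

## 2 Background

A stream consists of $n$ pairs $(R_t,\gamma_t)$ with $R_t\in[-1,1]$, $\gamma_t\in[0,\gamma]$ and $\gamma_n=0$. A zero discount ends an episode. The returns are
$$G_t=R_t+\gamma_tG_{t+1},\qquad G_{n+1}=0.$$
We write $H=1/(1-\gamma)$ and assume $2\le H\le n$. The same recursion describes $\lambda$-returns and generalized advantage estimates when value predictions are recorded on arrival.

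With $\bar G$ the mean return, we study the raw moment, central moment and $\tau$-quantile:
$$A_p=\frac1n\sum_t|G_t|^p,\qquad V_p=\frac1n\sum_t|G_t-\bar G|^p,\qquad Q(\tau)=\min\{\theta:\#\{t:G_t\le\theta\}\ge\tau n\}.$$
Let $\Delta=\varepsilon/n$. An estimate of a moment $S$ is *$\varepsilon$-accurate* if its error is at most $\varepsilon S+\Delta$. An estimate of $Q(\tau)$ is $\varepsilon$-accurate if it lies in $[Q(\tau-\varepsilon)-\Delta,\;Q(\tau+\varepsilon)+\Delta]$.

An *incremental algorithm with memory $M\ge1$* reads the stream once and keeps $M$ bits between steps. It knows $n,\gamma,\varepsilon$ and the time index. Computation within a step and access to randomness are free. A deterministic algorithm must be accurate on every stream. A randomized one must be accurate with probability at least $2/3$ on every fixed stream.

Throughout, $c,C>0$ denote constants that depend only on $p$ and $\tau$.

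## 3 The Return Sketch Method

Represent an unfinished return by its partial sum $P$ and accumulated discount $D$. If $U$ is the return from the next step onward, its *eventual value* is $P+DU$. Each step creates the pair $(0,1)$ and then applies one linear map to all pairs:
$$(P,D)\leftarrow(P+R_tD,\ \gamma_tD).\tag{1}$$

**Exact TD error scaling.** The sums $u=\sum D^2$, $v=\sum PD$ and $w=\sum P^2$ can be updated without storing the pairs.

> **Algorithm 1: Exact sum of squared returns**
>
> Initialize $u,v,w\leftarrow0$. For each $(R_t,\gamma_t)$:
> 1. $u\leftarrow u+1$
> 2. $w\leftarrow w+2R_tv+R_t^2u$
> 3. $v\leftarrow\gamma_t(v+R_tu)$
> 4. $u\leftarrow\gamma_t^2u$

**Proposition 1.** *In exact arithmetic, at the end of every episode, $w$ equals the sum of all squared returns so far. For every even integer $p>0$, both $A_p$ and $V_p$ have deterministic $\varepsilon$-accurate algorithms with memory $C\log(n/\varepsilon)$.*

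The difference from AVG's substitute can be large. With constant reward $1$ and episodes of length $L>H$, the substitute is $L^2$ while $A_2\le H^2$. The resulting scale is too large by a factor of at least $L/H$. With $H/2$ rewards $+1$ followed by $H/2$ rewards $-1$ in each episode, the substitute is zero while $A_2=\Theta(H^2)$. The scale is then too small by a factor $\Theta(\sqrt H)$.

**Other moments and quantiles.** Since
$$P+DU-\theta=\langle(P,D,1),(1,U,-\theta)\rangle,$$
it suffices to summarize a set of vectors well in every direction. Such a summary remains valid under (1), whatever rewards follow.

A *counter of capacity $m$* collects weighted vectors in sets of $m$ at level zero. When two completed sets have the same level, it unites them, applies Lemma 1 a constant number of times to leave at most $m$ vectors, and moves the result up one level.

> **Algorithm 2: Return sketch**
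>
> Split time into windows of $W=\min\{n,\lceil CH\log(n/\varepsilon)\rceil\}$ steps.
> 1. At each step, insert $(0,1,1)$ with weight one into the current window's counter. Apply (1) to the vectors of all live windows.
> 2. Retire a window $W$ steps after it closes, or when the stream ends. To do so, delete the $D$ coordinate and move its vectors into one global counter.
> 3. Evaluate the statistic on the global counter, using Proposition 1's recursion for the mean.
>
> For $A_p$, omit the third coordinate and replace the global counter by a running sum.

## 4 Memory Requirements of Return Statistics

Fix $\tau\in(0,1)$ and a real $p>0$ that is not an even integer. Put $\kappa=\min\{\tau,1-\tau\}/2$, taking $\tau=1/2$ for moments. Define $B$ as follows.

| Statistic | Algorithms | $B$ |
|---|---|---|
| $A_p$ | deterministic or randomized | $\min\{H,\varepsilon^{-1/(p+1)}\}$ |
| $V_p$ | deterministic or randomized | $\min\{n,\varepsilon^{-1/(p+1)}\}+\min\{H,\varepsilon^{-4/(2p+3)}\}$ |
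| $Q(\tau)$ | deterministic | $\min\{n,\varepsilon^{-1}\}+\min\{H,\varepsilon^{-4/3}\}$ |
| $Q(\tau)$ | randomized | $\min\{n,\varepsilon^{-1}\}+\min\{H,(H/n)^{2/3}\varepsilon^{-4/3}\}$ |

**Theorem 1 (Upper bounds).** *Let $2\le H\le n$ and $0<\varepsilon\le\kappa$. In each row, an $\varepsilon$-accurate algorithm of the stated kind exists with memory $CB\log^C(n/\varepsilon)$.*

**Theorem 2 (Lower bounds).** *Under the same conditions, every $\varepsilon$-accurate algorithm of the stated kind needs memory at least $cB/\log(n/\varepsilon)$. This holds even when every $\gamma_t$ is $0$ or $\gamma$.*

Both proofs are in Appendix B.

**When a buffer is unavoidable.** The variance needs logarithmic memory. The mean absolute deviation needs nearly $H$ bits once $\varepsilon\le H^{-5/4}$. A deterministic median needs nearly $H$ bits once $\varepsilon\le H^{-3/4}$.

**The effect of discounting.** In undiscounted episodes, all unfinished returns have $D=1$. Using episodes as windows, Algorithm 2 then needs only the case $d=1$ of Lemma 1. This gives exponents $1/(p+1)$ for central moments and $1$ for quantiles. The larger exponents arise because discounting spreads the pairs $(P,D)$ over a plane.

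**The effect of randomization.** For ordinary streaming quantiles, randomization saves only logarithmic factors (Greenwald and Khanna, 2001; Karnin et al., 2016). For returns, take $n\approx H^2$ and $\varepsilon=H^{-3/4}$. Up to logarithms, the deterministic memory is $H$ and the randomized memory is $H^{3/4}$.

## 5 Conclusion

AVG's TD error scale can be made exact without a buffer. Among absolute moments, this extends to the even orders and no further. All other orders, and quantiles, need memory polynomial in $1/\varepsilon$ until storing the data becomes optimal up to logarithmic factors.

**Limitations and Future Work.** The lower bounds use worst-case real rewards, and typical streams may be easier. At constant accuracy, every statistic above needs only polylogarithmic memory. We have not optimized logarithmic factors or computation time. Whether the exact scale improves AVG's learning is an empirical question that we have not tested.

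## References

- Agarwal, P., Cormode, G., Huang, Z., Phillips, J., Wei, Z., and Yi, K. (2013). Mergeable summaries. *ACM TODS*.
- Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica*.
- Chazelle, B. and Welzl, E. (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*
- Elsayed, M. et al. (2024). Streaming deep reinforcement learning finally works. arXiv:2410.14606, revised version.
- Greenwald, M. and Khanna, S. (2001). Space-efficient online computation of quantile summaries. *SIGMOD*.
- Hafner, D., Pasukonis, J., Ba, J., and Lillicrap, T. (2023). Mastering diverse domains through world models. arXiv:2301.04104.
- Huang, Z. and Yi, K. (2014). The communication complexity of distributed ε-approximations. *FOCS*.
- Karnin, Z., Lang, K., and Liberty, E. (2016). Optimal quantile approximation in streams. *FOCS*.
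- Li, Y., Lin, H., and Woodruff, D. (2023). The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. *SODA*.
- Matoušek, J. (1996). Improved upper bounds for approximation by zonotopes. *Acta Math.*
- Matoušek, J., Welzl, E., and Wernisch, L. (1993). Discrepancy and approximations for bounded VC-dimension. *Combinatorica*.
- Rowland, M. et al. (2019). Statistics and samples in distributional reinforcement learning. *ICML*.
- Schaul, T., Ostrovski, G., Kemaev, I., and Borsa, D. (2021). Return-based scaling: Yet another normalisation trick for deep RL. arXiv:2105.05347.
- Siegel, J. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. *Found. Comput. Math.*
- Sobel, M. (1982). The variance of discounted Markov decision processes. *J. Appl. Probab.*
- Suri, S., Tóth, C., and Zhou, Y. (2006). Range counting over multidimensional data streams. *Discrete Comput. Geom.*
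- Tang, Y. et al. (2022). The nature of temporal difference errors in multi-step distributional reinforcement learning. *NeurIPS*.
- van Hasselt, H. and Sutton, R. (2015). Learning to predict independent of span. arXiv:1508.04582.
- Vasan, G. et al. (2024). Deep policy gradient methods without batch updates, target networks, or replay buffers. *NeurIPS*.

## A Related Theoretical Works

Proposition 1 is elementary. It is a pathwise relative of Sobel's (1982) moment recursions, in the spirit of the trace derivations of van Hasselt and Sutton (2015). Rowland et al. (2019) show that moments are also special for exact Bellman updates. Tang et al. (2022) keep a partial return for each past step in a distributional backward view, and note that its memory grows with episode length.

Our tools come from geometry. The exponent $4/3$ is the classical size of approximations for halfplanes (Alexander, 1990; Matoušek et al., 1993). The counter is the standard merge-and-reduce scheme (Suri et al., 2006; Agarwal et al., 2013). Huang and Yi (2014) study deterministic and randomized summaries of data spread across sites, which is analogous to our accumulation of errors across episodes.

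The closest result on moments is by Li et al. (2023). For odd integers $p$, their nearly tight $\ell_p$ sketch bounds have our exponents $1/(p+1)$ and $4/(2p+3)$ in dimensions two and three. Lemma 1 follows the moment-matching approach of Matoušek (1996), with an added estimate that covers every real $p>0$. Nearly orthogonal ridge functions, as in Lemma 2, also underlie entropy bounds for shallow networks (Siegel and Xu, 2024).

To our knowledge, the new contributions are the connection to returns, the matching bounds for all real $p$, and the joint dependence on $H$, $n$ and randomization.

## B Proofs

Let $h(u)=|u|^p$ for moments. For quantiles, set $p=0$ and $h(u)=\mathbf 1[u\le0]$. In both cases $h(\rho u)=\rho^ph(u)$ for $\rho>0$. We write $a\asymp b$ if $cb\le a\le Cb$.

### B.1 Proof of Proposition 1

Keep $S_{ab}=\sum P^aD^b$ for $a+b\le p$. Inserting $(0,1)$ adds one to each $S_{0b}$, and (1) gives
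$$S_{ab}\leftarrow\gamma_t^b\sum_{i=0}^a\binom ai R_t^iS_{a-i,b+i}.$$
Algorithm 1 is the case $a+b=2$. At the end of an episode every $P$ is a finished return, so $S_{a0}=\sum_tG_t^a$. These sums determine $\bar G$, $A_p$ and $V_p$.

A composition of maps (1) has coefficients bounded by $n$. The registers and the amplification of each rounding error are therefore at most $n^C$. Rounding to multiples of a sufficiently high constant power of $\varepsilon/n$ proves the claim. ∎

### B.2 Supporting Lemma for Proving Theorem 1

We use the following result of Chazelle and Welzl (1989). Any $m$ points in the plane can be joined by a path such that every line avoiding the points crosses $O(\sqrt m)$ edges. Repeated points can be visited consecutively. In one dimension, sorted order gives at most one crossing.

**Lemma 1.** *Let $d\in\{1,2\}$ and $m\ge C$. Let $v_1,\dots,v_m\in\mathbb R^{d+1}$ be nonzero vectors with weights $w_i>0$, and with last coordinate $1$ if $p=0$. Put*
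$$F(q)=\sum_iw_ih(\langle v_i,q\rangle),\qquad\eta=m^{-(d+1+2p)/(2d)}.$$
*Let $T(q)=F(q)$ if $p>0$, and $T(q)=\sum_iw_i$ if $p=0$. There are random nonnegative weights, at least $cm$ of them zero, whose corresponding function $F'$ satisfies:*

*(a) $\mathbb EF'(q)=F(q)$ and $\operatorname{Var}F'(q)\le C\eta^2T(q)^2$ for each $q$;*

*(b) with positive probability, $|F'(q)-F(q)|\le C\eta\sqrt{\log m}\,T(q)$ for all $q$.*

*If $p=0$, the total weight is preserved and integer weights remain integers.*

*Proof.* **Normalization.** For $p=0$, scale the total weight to one and select $\lceil m/2\rceil$ points of weight at most $2/m$.

For $p>0$, restrict $q$ to the span of the $v_i$. Choose a basis $(q_j)$ from the compact set $\{F\le1\}$ with maximal absolute determinant. By Cramer's rule, every $q$ with $F(q)=1$ has coordinates in $[-1,1]$ in this basis. By homogeneity, it suffices to treat such $q$.

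Express $v_i$ in the coordinates $\langle v_i,q_j\rangle$, padded with zeros if necessary. Then
$$\sum_iw_i\|v_i\|_\infty^p\le\sum_jF(q_j)\le3.$$
Move the factor $\|v_i\|_\infty^p$ into the weight, and change the sign of $v_i$ if needed so that one coordinate equals $1$. At least $m/6$ vectors now have weight at most $6/m$ and lie on a common face $[-1,1]^d$. Select these. On this face, $a(v)=\langle v,q\rangle$ is affine with coefficients in $[-1,1]$.

**Reweighting.** Join the selected points by a path with at most $Cm^{1-1/d}$ crossings. Let $K=\lceil p\rceil+1$, and let $r$ be the dimension of the polynomials in $d$ variables of degree below $K$. Cut the path into at least $cm$ disjoint pieces of $r+1$ consecutive points.

For $p>0$, integrating the crossing bound over coordinate levels shows that the path has $\ell_1$ length at most $Cm^{1-1/d}$. At least half of the pieces thus have length at most $\lambda=Cm^{-1/d}$. Use only these.

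On each piece, choose a nonzero signed weighting $z$ that annihilates the polynomials. It has both signs because it annihilates constants. Let $s_+,s_->0$ be maximal with $w+s_+z\ge0$ and $w-s_-z\ge0$. Independently for each piece, choose one of these two weightings so that the mean is $w$. This removes a point and preserves the piece's weight. For $p=0$, a piece is a pair and one point receives its whole weight.

**Error.** Let $I_g$ be the interval spanned by $a$ on piece $g$. Let $E_g$ be the best uniform error in approximating $h$ on $I_g$ by a polynomial of degree below $K$. The piece changes $F(q)$ by at most $CE_g/m$. We claim that
$$\sum_gE_g^2\le Cm^{1-1/d}m^{-2p/d}.\tag{2}$$

For $p=0$, only pieces with points on both sides of the halfspace contribute. Shifting its boundary slightly and using the crossing bound gives (2).

For $p>0$, let $\ell_g=|I_g|\le\lambda$ and $r_g=\max_{u\in I_g}|u|\ge\ell_g/2$. Pieces with $\ell_g=0$ contribute nothing. For the others,
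$$E_g\le C\ell_g^Kr_g^{p-K}.$$
This follows from Taylor's theorem if $r_g\ge2\ell_g$, and from $E_g\le r_g^p$ otherwise. Hence
$$E_g^2\le C\int_{I_g}\varphi(u)\,du,\qquad\varphi(u)=\sup_{s\ge|u|}\min(\lambda,s)^{2K-1}s^{2p-2K}.$$
For $|u|\le\lambda$ we have $\varphi(u)\le|u|^{2p-1}+\lambda^{2p-1}$. For $|u|>\lambda$ we have $\varphi(u)=\lambda^{2K-1}|u|^{2p-2K}$. Thus $\int\varphi\le C\lambda^{2p}$. By the crossing bound, almost every $u$ lies in at most $Cm^{1-1/d}$ intervals $I_g$. This proves (2).

So $F'(q)-F(q)$ is a sum of independent centered terms whose squared bounds sum to at most $C\eta^2$. This gives (a).

For (b), use Hoeffding's inequality and a union bound. If $p=0$, halfspaces cut out only $O(m^2)$ subsets. If $p>0$, our estimate holds for all $q\in[-1,1]^{d+1}$. A grid of mesh $m^{-C}$ then suffices, because $F$ and $F'$ are Hölder continuous there with bounded constants. ∎

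### B.3 Proof of Theorem 1

Each input passes through $O(\log n)$ reductions in a counter, and a counter stores $O(m\log n)$ vectors. At most two windows are live between steps. Except where stated below, each reduction uses an outcome satisfying Lemma 1(b).

Choose capacities so that $\eta\sqrt{\log m}\log n\le c\varepsilon$. Up to logarithmic factors, they are $\varepsilon^{-1/(p+1)}$ for $d=1$ and $\varepsilon^{-4/(2p+3)}$ for $d=2$. Window counters have $d=2$, except that $d=1$ for $A_p$. The global counter has $d=1$. If a capacity exceeds the number of inputs, which is at most $W$ or $n$ respectively, store all inputs instead. Round coordinates toward zero after every step, to multiples of a sufficiently high constant power of $\varepsilon/n$.

**Step I: Moments.** Absorb each weight $w$ by multiplying its vector by $w^{1/p}$, and discard zero vectors. Fix $|\theta|\le n$, and consider the sum of $|\langle v,(1,U,-\theta)\rangle|^p$ over stored vectors, with absent coordinates read as zero.

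An insertion adds $|G_t-\theta|^p$, or $|G_t|^p$ in the raw case. The update (1) leaves the sum unchanged. Reductions change it by an overall factor in $[1-\varepsilon,1+\varepsilon]$.

The same argument applies to each coordinate functional at any intermediate time. By induction over time, all stored coordinates are therefore at most $n^C$. At retirement, $|D|\le n^C\gamma^W$ or $D=0$. By Hölder continuity, rounding, retirement and the error in $\bar G$ change the sum by at most $\varepsilon$, once the precision and the constant in $W$ are large enough. Dividing by $n$ gives an accurate estimate.

**Step II: Deterministic quantiles.** Weights are integers and need no rounding. Choose the precision and $W$ so that rounding and retirement move each eventual value by at most $\Delta/n$ per step.

Fix $\theta$. At time $t$, track the weight of stored vectors with eventual value at most $\theta+t\Delta/n$. Because the threshold rises, rounding and retirement cannot decrease this weight from one step to the next. The reductions at one level of one stage involve total weight at most $n$. All reductions together therefore change it by at most $\varepsilon n/2$. At the end,
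$$\text{weight}\{\text{value}\le\theta+\Delta\}\ge\#\{G_t\le\theta\}-\varepsilon n.\tag{3}$$
Symmetrically,
$$\text{weight}\{\text{value}\ge\theta-\Delta\}\ge\#\{G_t\ge\theta\}-\varepsilon n.\tag{4}$$
Apply (3) at $Q(\tau+\varepsilon)$ and (4) at $Q(\tau-\varepsilon)$. It follows that the weighted $\tau$-quantile is accurate.

**Step III: Randomized quantiles.** Use random reductions in the window counters. For a fixed stream and threshold, their effects on the tracked weight are martingale differences, by Lemma 1(a). Within a window, the squared weights of the merged sets sum to $O(W^2)$, because these weights double from level to level. The total variance is thus at most $Cm^{-3/2}nW$.

Take $m=\lceil C+C(W/n)^{2/3}\varepsilon^{-4/3}\rceil$, or store the whole window if it is smaller. By Chebyshev's inequality, the two required instances of (3) and (4) hold with probability at least $2/3$.

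In all cases, a stored vector takes $C\log(n/\varepsilon)$ bits. This gives the table. ∎

### B.4 Supporting Lemmas for Proving Theorem 2

A *segment* has indices $t=1,\dots,mk$, divided into $m$ consecutive blocks of even size $k$. It has known heights $b_j$, slopes $x_t\in[0,1]$, weights $\omega_t\in[2^{-p},1]$, and a resolution $\rho$. Draw uniform signs $\xi\in\{\pm1\}^m$ and an independent $Y$ uniform on $[0,1/32]$. For $t$ in block $j$, set
$$z_t=b_j+(-1)^t\rho\,\mathbf 1[\xi_j=1],\qquad g_t=z_t+Yx_t,\qquad F(\theta)=\sum_t\omega_th(g_t-\theta).$$

We require that:

1. $|b_j|\le1/32$, and $\rho$ is below a small enough constant;
2. every $\rho\times\rho$ square contains at most $Ck$ of the points $(x_t,b_j)$;
3. within a block, $x_t$ varies by at most $C\rho^2$ and $\omega_t$ by at most $C\rho$.

We now filter out the smooth part of $F$. Let $J=\lceil p\rceil+3$ and
$$\psi(u)=\sum_{i=0}^J(-1)^i\binom Jih(u-i).$$
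With $u_t=(b_j+Yx_t-\theta)/\rho$, we have
$$\rho^{-p}\sum_{i=0}^J(-1)^i\binom JiF(\theta+i\rho)=f_0+X,\qquad X=\sum_{j=1}^m\xi_jf_j,\tag{5}$$
where $f_0$ does not depend on $\xi$ and
$$f_j(Y,\theta)=\frac12\sum_{t\in\text{block }j}\omega_t\big[\psi(u_t+(-1)^t)-\psi(u_t)\big].$$

**Lemma 2.** *Let $\theta$ be independent and uniform on $[-1/5,1/5]$. Then $\mathbb Ef_j^2\ge ck^2\rho$ for $j\ge1$, and*
$$\mathbb E\Big(\sum_{j=1}^ma_jf_j\Big)^2\le Ck^2\rho\|a\|^2\qquad\text{for all }a\in\mathbb R^m.$$

*Proof.* The difference of $h$ of order $J-1$ is $O(|u|^{-2})$ at infinity, so it is integrable. Its first difference is $\psi$, which is bounded and has bounded variation. Consequently $\psi\in L^1\cap L^2$ and
$$|\hat\psi(s)|\le C\min(|s|,|s|^{-1}).\tag{6}$$

Let $\chi(u)=\psi(u+1)-2\psi(u)+\psi(u-1)$. At $u=-1$, exactly one translate of $h$ in $\chi$ is not smooth, so $\|\chi\|_2>0$. This is where we exclude positive even $p$.

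For the first claim, fix $Y$ and an index $t_0$ in block $j$, and use $u=u_{t_0}$ as the variable. Condition 3 gives $u_t-u=O(\rho)$. By continuity of translation in $L^2$, the distance from $f_j/k$ to $\omega_{t_0}\chi/4$ tends to zero uniformly as $\rho\to0$. The range of $u$ contains $[-1/(20\rho),1/(20\rho)]$, and $|d\theta|=\rho\,|du|$. The claim follows.

For the second claim, write
$$\sum_ja_jf_j=\sum_r\beta_r\psi\big((y_r+Yx_r-\theta)/\rho\big).$$
There are $2mk$ terms, and $\sum_r\beta_r^2\le k\|a\|^2$. Every $\rho\times\rho$ square contains at most $Ck$ of the points $P_r=(x_r,y_r)$.

Put $S(\zeta)=\sum_r\beta_re^{i\langle\zeta,P_r\rangle/\rho}$. On any unit square in the $\zeta$-plane, bound the indicator by a constant times a translated Gaussian. The integral of $|S|^2$ over that square is then at most
$$C\sum_{r,r'}|\beta_r\beta_{r'}|e^{-\|P_r-P_{r'}\|^2/(2\rho^2)}\le Ck\sum_r\beta_r^2.\tag{7}$$

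Extend the $\theta$ integral to $\mathbb R$, apply Plancherel's identity, and substitute $\zeta=(sY,s)$. This gives
$$\mathbb E\Big(\sum_ja_jf_j\Big)^2\le C\rho\int_{|\zeta_1|\le|\zeta_2|}\frac{|\hat\psi(\zeta_2)|^2}{|\zeta_2|}|S(\zeta)|^2\,d\zeta.$$
By (6), the weight is at most $C(1+\|\zeta\|)^{-3}$, which is summable over unit squares. Now apply (7). ∎

Next take $N$ independent copies $(\xi^e,Y_e)$ of a segment, and let $F$ denote the sum of their functions. Suppose there are $M$-bit states $Z_1,\dots,Z_N$, where $Z_e$ is a function of $\xi^e$, $Z_{e-1}$, $Y_{e-1}$ and an independent seed. Here $Z_0,Y_0$ are fixed. Let $\mathcal G$ be generated by the seed, all states, all $Y_e$, and $\theta$.

**Lemma 3.** *Suppose $M\le cm$. Given $\mathcal G$, the vectors $\xi^e$ are independent, and the variables $X_e$ of (5) satisfy*
$$\mathbb E\operatorname{Var}(X_e\mid\mathcal G)\ge cmk^2\rho.$$
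*Every estimate $\hat F$ determined by the seed, the states and the $Y_e$ satisfies*
$$\int_{-1/4}^{1/4}\mathbb E\big(\hat F(\theta)-F(\theta)\big)^2d\theta\ge cNmk^2\rho^{2p+1}.\tag{8}$$

*Proof.* Once the seed and the $Y_e$ are fixed, a sequence of states imposes a separate constraint on each $\xi^e$. This proves conditional independence. It also shows that $a^e=\mathbb E[\xi^e\mid\mathcal G]$ depends only on the seed and $(Z_{e-1},Y_{e-1},Z_e)$. In particular, $a^e$ is independent of $(Y_e,\theta)$.

The conditional entropy of $\xi^e$ is at least $(m-M)\ln2$. A sign with mean $a$ has entropy at most $\ln2-a^2/2$. Subadditivity therefore gives $\mathbb E\|a^e\|^2\le2M\ln2$. By Lemma 2,
$$\mathbb E\operatorname{Var}(X_e\mid\mathcal G)=\sum_j\mathbb Ef_j^2-\mathbb E\Big(\sum_ja_j^ef_j\Big)^2\ge(cm-CM)k^2\rho.$$

Conditional variances add across segments. Every $\mathcal G$-measurable estimate of $\sum_eX_e$ thus has mean squared error at least $cNmk^2\rho$. Apply this to the estimate obtained by inserting $\hat F$ in (5). Since $J\rho\le1/20$, Cauchy–Schwarz gives (8). ∎

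### B.5 Proof of Theorem 2

We bound each term of $B$ separately. Terms below a constant are covered by $M\ge1$, so we may take $m$ large. For quantiles we may assume $\varepsilon\ge1/n$, since smaller $\varepsilon$ only makes the task harder and $B\le2n$.

**Step I: Turning segments into reward streams.** Given $z_1,\dots,z_{\ell-1}$, put $z_\ell=0$. Consider an episode of length $\ell$ with rewards $z_t-\gamma z_{t+1}$ for $t<\ell$ and last reward $y$. Its returns are
$$G_t=z_t+y\gamma^{\ell-t}.\tag{9}$$
If $\ell\le H/2$, the factors $\gamma^{\ell-t}$ lie in $[1/2,1]$, with consecutive gaps between $1/(2H)$ and $1/H$.

We use three constructions. Each has a length budget $L$ and requires $m\le L/8$. Let $k$ be the largest even integer with $\ell=mk+1\le L$, so that $mk\asymp L$.

- *Planar.* Take $L=\kappa H$, $m=s^2$, $\rho=1/(32s)$, $b_j=(j\bmod s)\rho$, $x_t=\gamma^{\ell-t}$ and $\omega_t=1$. Use (9) with $y=Y$. The returns are the $g_t$ and the known value $Y$. The state $Z_e$ is the memory just before the last reward.

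- *Linear.* Take $L=\kappa n$, $\rho=1/(32m)$, $b_j=j\rho$, $x_t=0$ and $\omega_t=1$. Present each $g_t$ as a one-step episode. The state is the memory after these episodes.

- *Raw.* Use the linear values with $L=\kappa H$ and $\omega_t=\gamma^{p(\ell-t)}$. Apply (9) to the numbers $\gamma^{\ell-t}g_t$. The state is the memory just before the last reward.

All rewards lie in $[-1,1]$. In the planar case, a slope interval of length $\rho$ meets $O(s)$ consecutive blocks, among which each height occurs $O(1)$ times. This gives condition 2. Within a block, $\gamma^{\ell-t}$ varies by at most $k/H\le1/m$, which gives condition 3 in the planar and raw cases. The remaining conditions are immediate.

**Step II: Recovering $F$ from one statistic.** Fix $|\theta|\le1/4$. An estimator can continue the algorithm from the last state on any suffix it chooses. Known terms, including the terminal returns $Y_e$, can be subtracted.

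*Raw moment.* Use one raw segment, last reward $-\theta$, and zero rewards afterward. Then $nA_p=F(\theta)+|\theta|^p\le\ell$. An accurate answer gives $F(\theta)$ to within $C\varepsilon mk$.

*Central moment.* Use one planar or linear segment. Its mean return $\mu$ does not depend on $\xi$, because the perturbations cancel within each block. Append as many one-step episodes as the segment has steps, each with reward $2\theta-\mu$. Fill the rest of the stream with one-step episodes of reward $\theta$. Then $\bar G=\theta$, and $nV_p$ equals $F(\theta)$ plus known terms. Since $nV_p\le2\ell$, the error is again at most $C\varepsilon mk$.

*Quantile.* Use one linear segment or $N=\lfloor n/H\rfloor$ planar segments. This prefix has at most $\kappa n$ steps. Let $\tilde F(\theta)$ count its returns that are at most $\theta$, so that $\tilde F-F$ is known. Complete the stream with one-step episodes, $i$ of reward $-1$ and the others of reward $+1$.

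An accurate answer is at most $\theta$ if $i+\tilde F(\theta-\Delta)\ge(\tau+\varepsilon)n$. It exceeds $\theta$ if $i+\tilde F(\theta+\Delta)<(\tau-\varepsilon)n$. If all answers are accurate, then $\varepsilon\le\kappa$ ensures that there is a least $i^*$ with answer at most $\theta$, and
$$\tilde F(\theta-\Delta)-\varepsilon n-1\le\tau n-i^*\le\tilde F(\theta+\Delta)+\varepsilon n.$$
Given the $Y_e$, each prefix return has at most two possible values. Let $E(\theta)\le2n$ count those within $\Delta$ of $\theta$, with multiplicity. We obtain
$$|\hat F(\theta)-F(\theta)|\le2\varepsilon n+E(\theta),\qquad\int E\le4\varepsilon,\qquad\int E^2\le8\varepsilon n.\tag{10}$$
The integrated squared error is therefore at most $C(\varepsilon n)^2$.

**Step III: Randomized lower bounds.** Run $C\log(n/\varepsilon)$ independent copies and take the median answer. Accurate answers form an interval, so each suffix now fails with probability at most $(\varepsilon/n)^4$. Each $\theta$ uses at most $n+1$ suffixes. After clipping $\hat F$ to $[0,n]$, the bounds of Step II hold in mean square, up to constants.

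If the combined memory is at most $cm$, then (8) gives the following inequalities.

| Statistic and construction | Consequence of (8) | Allowed $m$ |
|---|---|---|
| $A_p$, raw | $H^2m^{-2p-2}\le C\varepsilon^2H^2$ | $m\le cH$ |
| $V_p$, linear | $n^2m^{-2p-2}\le C\varepsilon^2n^2$ | $m\le cn$ |
| $V_p$, planar | $H^2m^{-p-3/2}\le C\varepsilon^2H^2$ | $m\le cH$ |
| $Q(\tau)$, linear | $n^2m^{-2}\le C\varepsilon^2n^2$ | $m\le cn$ |
| $Q(\tau)$, planar | $nHm^{-3/2}\le C\varepsilon^2n^2$ | $m\le cH$ |

In each row, take $m$ to be a sufficiently small constant times the corresponding term of $B$, rounded down to a square. The inequality then fails. Hence $CM\log(n/\varepsilon)>cm$, which proves every randomized bound. These bounds also apply to deterministic algorithms.

**Step IV: Aligning the errors of a deterministic algorithm.** It remains to prove the term $\min\{H,\varepsilon^{-4/3}\}$ for deterministic quantiles. Use $N=\lfloor n/H\rfloor$ planar segments, suppose $M\le cm$, and put
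$$\Sigma^2=mk^2\rho\asymp H^2m^{-3/2}.$$

For $p=0$, the function $\psi$ has compact support. Only points within $O(\rho)$ of one line contribute to the $f_j$, and this strip is covered by $O(1/\rho)$ squares of side $\rho$. Condition 2 gives $\sum_j|f_j|\le Ck/\rho$. Since $|f_j|\le Ck$,
$$\sum_jf_j^2\le Ck^2/\rho\le C\Sigma^2,\qquad\mathbb EX_e^4\le C\Sigma^4.$$

Given $\mathcal G$, draw an independent copy of each $\xi^e$, and let $X_e'$ be the resulting value. Lemma 3 gives $\mathbb E(X_e-X_e')^2\ge c\Sigma^2$. Hölder's inequality then yields
$$\mathbb E|X_e-X_e'|\ge\frac{\big(\mathbb E(X_e-X_e')^2\big)^{3/2}}{\big(\mathbb E(X_e-X_e')^4\big)^{1/2}}\ge c\Sigma.$$

Build two prefixes. In every episode, the first uses the sign vector with the larger value of $X_e$, and the second uses the other. Both pass through the same states $Z_1,\dots,Z_N$, so they give the same $\hat F$. A deterministic algorithm must be accurate on all continuations of both. By (5) and (10),
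$$\sum_e|X_e-X_e'|\le C\varepsilon n+C\sum_{i=0}^JE(\theta+i\rho).$$
Taking expectations gives $cN\Sigma\le C\varepsilon n$, and hence $m^{-3/4}\le C\varepsilon$. This fails when $m$ is a sufficiently small constant times $\min\{H,\varepsilon^{-4/3}\}$. Therefore $M>cm$. ∎
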